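# Gaussian Bandits on the Infinite-Dimensional Ball: A Variance Bonus Asymptotically Matches Every Policy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Gaussian process bandit in which any unit vector may be played, under Gaussian noise and a centered trace-class prior of infinite rank. We show that the upper confidence rule whose bonus is the posterior *variance*, rather than the standard deviation, is asymptotically unimprovable. For every policy, some deterministic sequence of bonus weights matches its Bayes regret to within $1+\varepsilon$, simultaneously at all large horizons. Weights that do not depend on the prior come asymptotically within $1+\varepsilon$ of the Bayes optimum when the horizon is known, and within $\sqrt2$ when it is not. No policy improves on $\sqrt2$ for exponentially decaying spectra, and we find the exact factor for power laws.

## 1 Introduction

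Srinivas, Krause, Kakade and Seeger [1] bounded the regret of Gaussian process optimization by relating it to experimental design. Two details of their paper have a life of their own. Their Algorithm 2.1, as printed, adds a multiple of the posterior variance to the posterior mean. This is presumably a misprint, since the conference version [2] uses the standard deviation. Also, to bound the information gain, they replace point evaluations by arbitrary unit vectors, whereupon greedy design samples eigenvectors. We ask what happens if both details are taken literally: *how good is the variance bonus in the bandit where every unit vector is an arm?*

In dimension $d$, the Bayes regret on the sphere has order $d\sqrt T$ [3]. The minimax regret on ellipsoids is known up to universal constants [4]. For general Gaussian priors, the closest work [5] bounds the regret of Thompson sampling and gives lower bounds that match up to logarithms in most regimes. Its upper bound and its $\sqrt T$ lower bound do not survive in infinite dimension. Exact Bayes regret is known when fresh random arms arrive in each round, but there greedy play is already optimal [6]. The designs produced by standard optimistic rules are studied in [7, 8]. Bonuses on the scale of a variance appear in reinforcement learning [9, 10], with guarantees on rates. We know of no earlier result showing that a confidence-bound rule attains the optimal leading constant on the ball, or identifying the best trade-offs between horizons.

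We prove that, for priors of infinite rank, the variance rule asymptotically attains every achievable trade-off. The weights we use grow like $\sqrt t$, unlike the logarithmic weights of [1]. Several ingredients are classical. Our benchmark is Bayesian A-optimal design [11], solved by water-filling as in Pinsker's theorem [12]. Weighing exploration cost against estimation error on the sphere goes back to [3]. Exploring early when the horizon is known is familiar from adaptive control [13].

## 2 Analysis of the Variance-Bonus UCB

Let $\Sigma$ be a trace-class covariance operator on an infinite-dimensional separable real Hilbert space, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and an orthonormal eigenbasis. Let $F\sim N(0,\Sigma)$. In round $t$ we choose $\|x_t\|\le1$ and observe $y_t=\langle x_t,F\rangle+\epsilon_t$, with independent noise $\epsilon_t\sim N(0,\sigma^2)$ and $\sigma>0$. This is the GP bandit with kernel $\langle x,\Sigma x'\rangle$ on the unit ball. The posterior before round $t$ is $N(\mu_t,C_t)$. Throughout, $\Sigma$ and $\sigma$ are fixed.

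> **Algorithm 2.1:** VARIANCE-BONUS UCB$(\mathbf s)$
>
> Start from $\mu_1=0$ and $C_1=\Sigma$. For $t=1,2,\dots$:
>
> 1. Play $x_t\in\arg\max_{\|x\|\le1}\ \langle x,\mu_t\rangle+\sqrt{\beta_t}\,\langle x,C_tx\rangle$.
> 2. Observe $y_t$ and update the posterior.

*Figure 1: The rule printed in [1], run on the unit ball. Here $\beta_t=s_t/(4\sigma^2)$ for a deterministic schedule $\mathbf s=(s_t)$. The index is weakly continuous, so a maximizer exists. Ties are broken measurably.*

A policy $\pi$, possibly randomized, has Bayes regret
$$R_T(\pi)=\mathbb E\sum_{t\le T}\big(\|F\|-\langle x_t,F\rangle\big).$$
We write $R_T^*=\inf_\pi R_T(\pi)$, and $R_T(\mathbf s)$ for the regret of Algorithm 2.1. For $0<a\le1\le M$, let $\mathcal S(a,M)$ be the set of schedules with $s_0=0$, $\ 0\le s_t-s_{t-1}\le M$ and $s_t\ge at$.

The regret is described by a design problem. Suppose that $\|F\|=r$. Informally, spending energy $q_i$ on the $i$-th eigenvector costs regret $rq_i/2$. The remaining posterior variance, divided by $2r$, is then lost in each later round. Planning for $s$ rounds leads to
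$$W(s,r)=\min_{q_i\ge0}\sum_i\Big[\frac{rq_i}{2}+\frac{s}{2r}\,\frac{\lambda_i}{1+q_i\lambda_i/\sigma^2}\Big]=G(s,r)+s\,w(s,r),\tag{1}$$
where
$$G(s,r)=\frac12\sum_i\Big(\sigma\sqrt s-\frac{\sigma^2r}{\lambda_i}\Big)_+,\qquad w(s,r)=\frac12\sum_i\min\Big\{\frac{\lambda_i}{r},\frac{\sigma}{\sqrt s}\Big\}.$$
Let $W(s),G(s),w(s)$ be the expectations of these quantities at $r=\|F\|$. For a nondecreasing sequence $\mathbf s$, put
$$V_T(\mathbf s)=G(s_T)+\sum_{t\le T}w(s_t).$$

Our first result says that the variance rule carries out the design (1) by itself, for every schedule in the class.

**Theorem 1.** *Fix $a$ and $M$. Uniformly over $\mathbf s\in\mathcal S(a,M)$, as $T\to\infty$,*
$$R_T(\mathbf s)=(1+o(1))\,V_T(\mathbf s).$$
*Moreover, with $c_T=\sigma\|F\|/\sqrt{s_T}$,*
$$\frac{\sum_i\big|\lambda_i(C_{T+1})-\min(\lambda_i,c_T)\big|}{\sum_i\min(\lambda_i,c_T)}\to0\quad\text{in probability}.$$

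Thus the rule clips the spectrum at the optimal level, although that level depends on the unknown $\|F\|$. Our main result is that no other policy achieves anything more.

**Theorem 2.** *For every $\varepsilon>0$ there are $a,M$, depending only on $\varepsilon$, and $T_0=T_0(\varepsilon,\Sigma,\sigma)$ with the following property. For every policy $\pi$ there is a schedule $\mathbf s\in\mathcal S(a,M)$ such that*
$$R_T(\mathbf s)\le(1+\varepsilon)\,R_T(\pi)\qquad\text{for all }T\ge T_0.$$

This covers Thompson sampling, GP-UCB with any weights, and the Bayes-optimal policy for any horizon or discount factor. Choosing a policy therefore reduces to choosing one increasing sequence of numbers.

Given a nondecreasing sequence $\mathbf h$ in $[0,\infty]$, define its *regularization* $\mathbf s\in\mathcal S(a,M)$ by
$$h'_0=0,\qquad h'_t=\min(h_t,\,h'_{t-1}+M),\qquad s_t=\max(at,\,h'_t).$$

**Theorem 3.**

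*(a) Known horizon. We have $R_T^*\sim W(T)$. For fixed $M\ge1$, the schedule $s_t=\min(Mt,T)$, $t\le T$, has regret at most $(1+\frac1{2M}+o(1))R_T^*$.*

*(b) Unknown horizon. The schedule $s_t=2t$ has regret at most $(\sqrt2+o(1))R_T^*$. If $W(\kappa T)/W(T)\to\kappa^p$ for all $\kappa>0$, where $\frac12\le p<1$, then*
$$\min_\pi\ \limsup_{T\to\infty}\frac{R_T(\pi)}{R_T^*}=p^{-p},$$
*and $s_t=t/p$ attains the minimum.*

*(c) Random horizon. Let $N$ be an independent horizon whose inverse hazard rate $h_t=\mathbb P(N\ge t)/\mathbb P(N=t)$ is finite and nondecreasing. For every $\varepsilon>0$, with $a,M$ depending only on $\varepsilon$, the regularization $\mathbf s$ of $\mathbf h$ satisfies*
$$\mathbb E R_N(\mathbf s)\le(1+\varepsilon)\inf_\pi\mathbb E R_N(\pi)+K,$$
*where $K$ depends only on $\varepsilon,\Sigma,\sigma$.*

Discounting by $\gamma$ is the case $h_t\equiv1/(1-\gamma)$. Apart from $s_t=t/p$, none of these schedules depends on $\Sigma$.

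We now evaluate the constants for the two infinite-rank types of spectrum considered in [1]. Both evaluations follow from
$$\sum_i\min(\lambda_i,c)=\int_0^c\#\{i:\lambda_i>z\}\,dz$$
and dominated convergence, using (2) below.

If $\log(1/\lambda_i)\sim ci$, as for the squared exponential kernel on the line under a Gaussian input measure [14], then
$$W(T)\sim\frac{\sigma}{2c}\sqrt T\log T .$$
Here $p=1/2$. Every horizon-free policy loses a factor of at least $\sqrt2$ in the limit superior, and $\beta_t=t/(2\sigma^2)$ loses exactly that.

If $\lambda_i\sim Li^{-\alpha}$ with $\alpha>1$, then $p=\frac{\alpha+1}{2\alpha}$ and
$$W(T)\sim\frac{\alpha^2}{\alpha^2-1}\,L^{1/\alpha}\sigma^{1-1/\alpha}\,\mathbb E\big[\|F\|^{-1/\alpha}\big]\,T^{p}.$$
For Brownian motion in $L^2[0,1]$, the price of not knowing the horizon is exactly $(4/3)^{3/4}\approx1.24$.

These results are asymptotic, and their proofs use both the geometry of the ball and infinite rank. We make no claim about point evaluations or finite-rank priors.

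## A Proofs

### A.1 Preliminaries

Rescaling $F$, we take $\sigma=1$. Write $r=\|F\|$, $\ \tau_t=\operatorname{tr}C_t$ and $\psi(c)=\sum_i\min(\lambda_i,c)$. Since $r^2$ stochastically dominates $\lambda_k\chi^2_k$ for every $k$, both $r$ and $1/r$ have all moments.

For $\rho>0$ we have $w(s,\rho)=\psi(\rho/\sqrt s)/(2\rho)=\partial_sW(s,\rho)$. This function is nonincreasing in both arguments, while $\sqrt s\,w$ and $\rho w$ are nondecreasing in $s$ and $\rho$ respectively. Consequently
$$\min(1,\rho/\rho')\le\frac{w(s,\rho')}{w(s,\rho)}\le\max(1,\rho/\rho'),\quad\text{and likewise for }W,\tag{2}$$
$$w(s)\asymp\psi(s^{-1/2}),\qquad sw(s)\le W(s)\le2sw(s),\qquad W(\kappa s)\le\max(\kappa,\sqrt\kappa)\,W(s).$$
Finite trace gives $W(T)=o(T)$, and infinite rank gives $\sqrt T=o(W(T))$. Since $W$ is concave,
$$G(s)+z\,w(s)\ge W(z)\quad\text{for all }s,z\ge0,\tag{3}$$
with equality at $s=z$. In particular, $V_T(\mathbf s)\ge W(T)$ for every nondecreasing $\mathbf s$.

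For any policy, put
$$\ell_t=\mathbb E\big[r-\|\mu_t\|\big],\qquad \mathcal E_T=\mathbb E\sum_{t\le T}\big(\|\mu_t\|-\langle x_t,\mu_t\rangle\big).$$
Then $\ell_t$ is nonnegative and nonincreasing, and $R_T=\mathcal E_T+\sum_{t\le T}\ell_t$.

All projections below are orthogonal. If $\|x\|\le1$ and $P\nu=0$, then
$$\|\nu\|-\langle x,\nu\rangle\ge\tfrac12\|\nu\|\,\|Px\|^2,\tag{4}$$
because $\|Px\|^2\le1-u^2\le2(1-u)$ for $u=\langle x,\nu\rangle/\|\nu\|$.

**Lemma 1.** *Let $C$ be the posterior covariance after playing $x_1,\dots,x_n$. Let $P$ be a projection of codimension at most $J$, and let $Q=\sum_t\|Px_t\|^2$. For $\rho,c>0$ and $s\ge0$,*
$$\frac\rho2Q+\frac s{2\rho}\operatorname{tr}PCP\ge W(s,\rho)-J\sqrt s,\qquad \sum_i\min(\lambda_i(C),c)\ge\psi(c)-Jc-c^2Q.$$

*Proof.* Fix $k>J$. Choose a $(k-J)$-dimensional subspace $U$ contained in both the range of $P$ and the span of the first $k$ eigenvectors of $\Sigma$. Let $A_0$ and $A_1$ be the compressions to $U$ of $\Sigma^{-1}$ and $\Sigma^{-1}+\sum_tx_t\otimes x_t$. List their eigenvalues $a_l(\cdot)$ in increasing order.

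Interlacing gives $a_l(A_0)\le1/\lambda_{l+J}$. The numbers $q_l=a_l(A_1)-a_l(A_0)$ are nonnegative and sum to at most $Q$. For unit $u\in U$, Cauchy–Schwarz gives $\langle u,Cu\rangle\langle u,A_1u\rangle\ge1$. By the min-max principle,
$$\lambda_l(C)\ge\lambda_l(PCP)\ge\big(\lambda_{l+J}^{-1}+q_l\big)^{-1},\qquad l\le k-J.$$
For the first claim, use (1), in which each minimized summand is at most $\sqrt s$. For the second, use that $y\mapsto\min(1/y,c)$ is $c^2$-Lipschitz. Finally let $k\to\infty$. ∎

**Lemma 2.** *Suppose $F\sim N(\mu,C)$ with $\tau=\operatorname{tr}C>0$, and let $P$ be a projection with $P\mu=0$. Then*
$$\frac{\operatorname{tr}PCP}{2(\|\mu\|+\sqrt{3\tau})}\le\mathbb E\|F\|-\|\mu\|\le\frac{\tau}{\sqrt{\|\mu\|^2+\tau}+\|\mu\|}.$$

*Proof.* The upper bound is Jensen's inequality. For the lower bound, let $Z=F-\mu$ and $A=\operatorname{tr}PCP$. Applying (4) to $x=F/r$ gives
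$$\mathbb Er-\|\mu\|\ge\mathbb E\big[\|PZ\|^2/(2r)\big],$$
which is trivial if $\mu=0$. Since $\mathbb E\|PZ\|^4\le3A^2$, we have $\mathbb E[r\|PZ\|^2]\le A(\|\mu\|+\sqrt{3\tau})$. Conclude from $A^2\le\mathbb E[\|PZ\|^2/r]\,\mathbb E[r\|PZ\|^2]$. ∎

The next lemma shows that no policy can beat the exchange rate in (1). The idea is that the movement of the posterior mean can be confined to finitely many directions, which are negligible at infinite rank.

**Lemma 3.** *Fix $K_0,M$ and an integer $J\ge1$, and let $n=\lceil T/J\rceil$. Uniformly over $0\le s\le MT$ and over policies with $R_T\le K_0W(T)$,*
$$R_T\ge\sum_{n<t\le T}\ell_t+W(s)-s\,\ell_{T+1}-o(W(T)).$$

*Proof.* We first show that $\mathbb E\tau_{n+1}\to0$. Let bars denote averages over the first $n$ rounds, and let $\Delta=r-\langle\bar x,F\rangle\in[0,2r]$. Then $\mathbb E\Delta=R_n/n\to0$, so $\mathbb E[r\Delta]\to0$ and $\mathbb E\Delta^2\to0$. Also $\|\bar x-F/r\|^2\le2\Delta/r$, whence
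$$\|F-\bar y\,\bar x\|\le\sqrt{2r\Delta}+\Delta+|\bar\epsilon|\to0\quad\text{in }L^2.$$
The posterior mean is the best estimate in $L^2$, which proves the claim.

Split the $T$ rounds into at most $J$ blocks of length $n$, the last possibly shorter. Let $\nu_j$ be the posterior mean at the end of block $j$. Let $P$ project onto the orthogonal complement of all the $\nu_j$. Put
$$m=\min_j\|\nu_j\|,\qquad m'=\|\mu_{T+1}\|+\sqrt{3\tau_{T+1}}\ge m.$$
By the claim, $m$ and $m'$ tend to $r$ in probability.

For $t$ in block $j$, the expected regret of round $t$ equals $\ell_{t^+}+\mathbb E[\|\nu_j\|-\langle x_t,\nu_j\rangle]$, where $t^+\le t+n$ is the first round after the block. With $Q=\sum_{t\le T}\|Px_t\|^2$, inequality (4) and Lemmas 2 and 1 give
$$R_T-\sum_{n<t\le T}\ell_t+s\ell_{T+1}\ \ge\ \mathbb E\Big[\frac m2Q+\frac{s}{2m'}\operatorname{tr}PC_{T+1}P\Big]\ \ge\ \mathbb E\Big[\frac m{m'}W(s,m')\Big]-J\sqrt s.$$
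By (2), the last integrand is at least $\theta\,W(s,r)$, where $\theta=\frac m{m'}\min(1,r/m')\in[0,1]$ tends to $1$ in probability. Since $W(s,r)\le\max(1,1/r)W(MT,1)$, dominated convergence finishes the proof. ∎

### A.2 Proof of Theorem 1

To obtain uniformity, we let the schedule depend on $T$. Constants $K$ depend only on $\Sigma,a,M$. We write $\Theta$ for nonnegative random variables that do not depend on the round and whose moments are all bounded by such constants.

Let $\varsigma_t^2=\|\mu_t\|^2+\tau_t=\mathbb E_t[r^2]$, where $\mathbb E_t$ conditions on the history before round $t$. Jensen's inequality gives $1/\varsigma_t\le\mathbb E_t[1/r]$. By Doob's inequality, $\sup_t\|\mu_t\|\le\Theta$ and $\sup_t1/\varsigma_t\le\Theta$.

Put $b_t=\sqrt{s_t}$, $\ v_t=\langle x_t,C_tx_t\rangle\le\lambda_1$ and $z_t=C_tx_t/\sqrt{1+v_t}$. The posterior update is
$$C_{t+1}=C_t-z_t\otimes z_t,\qquad\mu_{t+1}=\mu_t+g_tz_t,$$
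where $g_t$ is standard normal given the past. In particular $\|z_t\|^2=\tau_t-\tau_{t+1}$.

**Step 1: optimality conditions.** The index $I(x)=\langle x,\mu_t\rangle+\frac{b_t}2\langle x,C_tx\rangle$ is strictly convex, so $\|x_t\|=1$. There is a multiplier $\rho_t$ with
$$\mu_t+b_tC_tx_t=\rho_tx_t,\qquad\rho_t\ge b_t\|C_t\|.$$
This is the usual trust-region condition [15]. The inequality holds because $I(x_t)-I(x)=\frac12\langle x-x_t,(\rho_t-b_tC_t)(x-x_t)\rangle$ is nonnegative for every unit $x$.

Comparing $x_t$ with $\mu_t/\|\mu_t\|$ gives
$$\|\mu_t\|-\langle x_t,\mu_t\rangle\le\tfrac12b_tv_t,\qquad\langle\mu_t,C_t\mu_t\rangle\le\|\mu_t\|^2v_t.\tag{5}$$
Pairing the multiplier equation with $x_t$ and with $C_tx_t$ gives
$$\|\mu_t\|\le\rho_t\le\|\mu_t\|+b_tv_t,\qquad\rho_tv_t=b_t(1+v_t)\|z_t\|^2+e_t,\tag{6}$$
where
$$e_t=\langle\mu_t,C_tx_t\rangle=\langle x_t,C_t(\rho_t-b_tC_t)x_t\rangle\ge0.$$
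The quantity $e_t$ measures how far the update $z_t$ is from a top eigenvector of $C_t$.

**Step 2: a priori bounds.** We have $\|C_j\|\le\|\mu_j\|/b_j+v_j$ and $v_j^2\le(1+\lambda_1)(\tau_j-\tau_{j+1})$. Choosing $j\in[k,t]$ with the smallest $v_j$, and using $C_t\preceq C_j$, gives
$$\|C_t\|\le\frac{\sup_{j\ge k}\|\mu_j\|}{b_k}+\sqrt{\frac{(1+\lambda_1)\tau_k}{t-k+1}}.\tag{7}$$
Take $k=\lceil t/2\rceil$. Since $C_t\preceq\Sigma$, we have $\tau_t\le\psi(\|C_t\|)$, and therefore
$$\|C_t\|\le\frac\Theta{\sqrt t},\qquad\tau_t\le\Theta w(t),\qquad\sum_{t\le n}t\|z_t\|^2\le\sum_{t\le n}\tau_t\le\Theta W(n).\tag{8}$$
Lemma 2 now gives $\ell_t\le Kw(t)$.

Let $X_n=\sum_{t\le n}\sqrt t\,v_t$ and $D=\sum_{t\le T}\sqrt t\,e_t$. There are two cases.

- If $\tau_t\le\varsigma_t^2/2$, then $\rho_t\ge\varsigma_t/\sqrt2$, so (6) gives $\sqrt t\,v_t\le\Theta(t\|z_t\|^2+\sqrt t\,e_t)$.
- Otherwise $1<2\tau_t/\varsigma_t^2$, so (8) gives $\sqrt t\,v_t\le\Theta\tau_t$.

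Hence
$$X_n\le\Theta\,(W(n)+D),\qquad n\le T.\tag{9}$$

To bound $D$, use the potential $\phi_t=\langle\mu_t,C_t\mu_t\rangle$. The update gives
$$\mathbb E_t\phi_{t+1}\le\phi_t-\frac{e_t^2}{1+v_t}+\|C_t\|\,\|z_t\|^2.$$
Multiply by $t^{3/2}$ and sum by parts. By (5), (8) and (9),
$$\mathbb E\sum_{t\le T}t^{3/2}e_t^2\le K\,\mathbb E\sum_{t\le T}\big(\sqrt t\,\phi_t+t^{3/2}\|C_t\|\|z_t\|^2\big)\le K\big(W(T)+\|D\|_{L^2}\big).$$
The norm $\|D\|_{L^2}$ is finite because $e_t\le\lambda_1\|\mu_t\|$. Cauchy–Schwarz gives $D^2\le2\sqrt T\sum_{t\le T} t^{3/2}e_t^2$. Solving the resulting quadratic inequality,
$$\|D\|_{L^2}\le K\big(T^{1/4}W(T)^{1/2}+\sqrt T\big)=o(W(T)).\tag{10}$$
By (9), $X_T/W(T)$ is bounded in $L^{3/2}$, hence uniformly integrable.

Fix $\delta\in(0,1)$ and let $n=\lceil\delta T\rceil$. The bounds above also give, with $K$ independent of $\delta$,
$$\mathbb EX_n+R_n\le(K\sqrt\delta+o(1))\,W(T).\tag{11}$$

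**Step 3: the spectrum falls to the water level.** By (8) and Doob's inequality, $\sup_{t\ge n/2}\|\mu_t-F\|\to0$ in probability. Apply (7) with $k=\lceil(1-\eta)t\rceil$ for a small fixed $\eta>0$. Then $s_k\ge(1-M\eta/a)s_t$, and the last term of (7) is $o_P(T^{-1/2})$ uniformly over $n\le t\le T$. Letting $\eta\to0$, we obtain, uniformly over these $t$,
$$\|C_t\|\le(1+o_P(1))\frac r{b_t},\qquad\tau_t\le(1+o_P(1))\,2r\,w(s_t,r).\tag{12}$$

**Step 4: the spectrum does not overshoot.** Fix $\eta\in(0,1)$. Put $c=(1-\eta)r/b_T$ and $\Psi_t=\sum_i\min(\lambda_i(C_t),c)$. This step is pathwise, so $c$ may depend on $F$.

Let $N_n=\sum_{t\le n}(r-\langle x_t,F\rangle)$. Apply Lemma 1 with the projection orthogonal to $F$. By (4), $Q\le2N_n/r$, so
$$\Psi_{n+1}\ge(1-\eta)\,\psi(r/b_T)-c-\frac{2rN_n}{aT}.\tag{13}$$

For $n<t\le T$, let $\Pi$ be the spectral projection of $C_{t+1}$ onto $[0,c]$. It has finite codimension, and Ky Fan's principle gives
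$$\Psi_t\le\operatorname{tr}(\Pi C_t)+c\operatorname{codim}\Pi=\Psi_{t+1}+\|\Pi z_t\|^2.$$
Write $\kappa_t=\rho_t/b_t\ge\|C_t\|$. Then
$$(\kappa_t-c)\|\Pi z_t\|^2\le\langle z_t,(\kappa_t-C_{t+1})z_t\rangle=\langle z_t,(\kappa_t-C_t)z_t\rangle+\|z_t\|^4\le\frac{\|C_t\|e_t}{b_t}+\|C_t\|^2\|z_t\|^2.$$
By (6), with probability tending to one, $\kappa_t-c\ge\eta r/(2b_T)$ for all these $t$. Summing, and using (8) and (10),
$$\Psi_{n+1}-\Psi_{T+1}\le O_P(1)\Big(\frac DT+\frac{\tau_{n+1}}{\sqrt T}\Big)=o_P(w(T)).$$

In (13), $c=o_P(w(T))$, and $\mathbb EN_n=R_n$ is controlled by (11). Also $\tau_{T+1}\ge\Psi_{T+1}$. Let $T\to\infty$ and then $\delta,\eta\to0$. Together with (12), this gives
$$\tau_{T+1}=2r\,w(s_T,r)+o_P(w(T)).\tag{14}$$
By (12), $\lambda_i(C_{T+1})\le(1+o_P(1))\min(\lambda_i,r/b_T)$ for all $i$ at once. By (14), the sums of the two sides agree asymptotically. This proves the second assertion of the theorem.

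**Step 5: the regret.** Apply Lemma 2 to the posterior, with $P$ the projection orthogonal to $\mu_{T+1}$. Note that $\operatorname{tr}PC_{T+1}P\ge\tau_{T+1}-\|C_{T+1}\|$. By (8) and (14), both bounds of the lemma equal $w(s_T,r)+o_P(w(T))$, and both are at most $\Theta w(T)$. Hence $\ell_{T+1}=w(s_T)+o(w(T))$, uniformly over schedules. It follows that
$$\sum_{t\le T}\ell_t=\sum_{t\le T}w(s_t)+o(W(T)).\tag{15}$$

For the exploration cost, fix $\delta$ again. By (6),
$$\frac12\sum_{n<t\le T}b_tv_t\le\frac{1+o_P(1)}{2r}\Big[\sum_{n<t\le T}s_t(\tau_t-\tau_{t+1})+\sqrt M\,D\Big].$$
The sum in brackets equals
$$s_n\tau_{n+1}+\sum_{n<t\le T}(s_t-s_{t-1})\tau_t-s_T\tau_{T+1}.$$
By (12) and the monotonicity of $w(\cdot,r)$, its first two terms total at most $(1+o_P(1))\,2rW(s_T,r)$. Using (10) and (14), we get
$$\frac12\sum_{n<t\le T}b_tv_t\le G(s_T,r)+o_P(W(T)).$$
Take expectations using uniform integrability, add the first $n$ rounds using (11), and let $\delta\to0$. By (5), $\mathcal E_T\le G(s_T)+o(W(T))$. With (15), this gives $R_T\le V_T(\mathbf s)+o(W(T))$.

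In particular $R_T=O(W(T))$, so Lemma 3 applies with $s=s_T$. Since $\sum_{t\le\lceil T/J\rceil}\ell_t\le KW(\lceil T/J\rceil)$, it gives
$$R_T\ge V_T(\mathbf s)-(KJ^{-1/2}+o(1))\,W(T).$$
Let $J\to\infty$, and recall that $V_T(\mathbf s)\ge W(T)$. ∎

### A.3 Proofs of Theorems 2 and 3

**Lemma 4.** *Let $\mathbf s$ be the regularization of $\mathbf h$. Put $k=\min(h_T,MT)$ and $Y=W(k)-k\,w(h_T)$, with $w(\infty)=0$. Then $0\le Y\le G(h_T)$, and*
$$G(s_T)\le\sqrt a\,W(T)+Y,\qquad\sum_{t\le T}\big(w(s_t)-w(h_t)\big)_+\le Y/M.$$

*Proof.* Let $\omega$ be the atomless measure $-dw$. Then
$$G(s)=\int_0^sz\,d\omega,\qquad Y=\int_0^{h_T}\min(z,MT)\,d\omega.$$
So $G(k)\le Y\le G(h_T)$. Since $s_T\le\max(aT,k)$, the first inequality follows.

For the second, use $s_t\ge h'_t$ to bound the sum by $\int\#\{t\le T:h'_t<z\le h_t\}\,d\omega(z)$. In each counted round, $h'$ increases by exactly $M$ and stays below $z$. The count is therefore at most $\min(z/M,T)$, and it is zero for $z>h_T$. ∎

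*Proof of Theorem 2.* Let $\ell_t$ refer to the policy $\pi$, and define
$$h_t=\inf\{s\ge0:w(s)\le\ell_t\}.$$
This sequence is nondecreasing. Also $w(h_t)\le\ell_t$, with equality when $h_t>0$. Let $\mathbf s$ be its regularization.

Every schedule in $\mathcal S(a,M)$ satisfies $V_T\le G(MT)+W(aT)/a\le K_0W(T)$, where $K_0=M+1/a$. So if $R_T(\pi)>K_0W(T)$, then $V_T(\mathbf s)\le R_T(\pi)$.

Otherwise, apply Lemma 3 with $s=k$. Since $k\,\ell_{T+1}\le k\,\ell_T=k\,w(h_T)$,
$$R_T(\pi)\ge\sum_{n<t\le T}\ell_t+Y-o(W(T)),\qquad n=\lceil T/J\rceil.$$
For $T\ge J$ we have $\sum_{t\le n}w(s_t)\le W(an)/a\le\sqrt{2/(aJ)}\,W(T)$. Lemma 4 then gives
$$V_T(\mathbf s)\le\Big(1+\frac1M\Big)R_T(\pi)+\Big(\sqrt a+\sqrt{\frac2{aJ}}+o(1)\Big)W(T).$$
The $o(1)$ is uniform in $\pi$, and $W(T)\le V_T(\mathbf s)$. Choose $a$ small, $M$ large, and then $J$ large. Theorem 1, which is uniform in $\mathbf s$, completes the proof. ∎

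*Proof of Theorem 3.* **(a)** Theorems 1 and 2, together with $V_T\ge W(T)$, give $R_T^*\ge(1-o(1))W(T)$. Up to round $T$, the stated schedule is the regularization of $h_t\equiv T$ with $a=1$. By Lemma 4 and $G\le W/2$,
$$V_T\le G(T)+Tw(T)+\frac{G(T)}M\le\Big(1+\frac1{2M}\Big)W(T).$$
Apply Theorem 1. Since $M$ is arbitrary, $R_T^*\sim W(T)$.

**(b)** For $s_t=\kappa t$ we have $V_T\le G(\kappa T)+W(\kappa T)/\kappa$. Take $\kappa=2$ and compare this bound with $W(T)$, one eigenvalue and one value of $r$ at a time. With $\xi=r/(\lambda_i\sqrt T)$, the contributions in units of $\sqrt T$ are as follows.

| Range | $G(2T)+W(2T)/2$ | $W(T)$ | Ratio |
|---|---|---|---|
| $\xi\le1$ | $\sqrt2-3\xi/4$ | $1-\xi/2$ | $\le\sqrt2$ |
| $1\le\xi\le\sqrt2$ | $\sqrt2-3\xi/4$ | $1/(2\xi)$ | $\le4/3$ |
| $\xi\ge\sqrt2$ | $1/(2\xi)$ | $1/(2\xi)$ | $1$ |

This proves the bound $\sqrt2$.

Under the hypothesis on $W$, concavity gives $sw(s)/W(s)\to p$, so $G(s)\sim(1-p)W(s)$. Taking $\kappa=1/p$ yields
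$$V_T\le(1+o(1))\,W(T/p)\sim p^{-p}\,W(T).$$

Suppose that some policy had a limit superior below $p^{-p}$. By Theorems 1 and 2, some schedule would satisfy $V_T\le\zeta W(T)$ for all large $T$, with $\zeta<p^{-p}$. Put $\Lambda_T=\sum_{t\le T}w(s_t)$, so that $\Lambda_T\le\zeta W(T)$. By (3) with $z=T/p$, there is $\eta>0$ such that for all large $T$,
$$\frac Tp(\Lambda_T-\Lambda_{T-1})\ge W(T/p)-V_T+\Lambda_T\ge(1+\eta)\Lambda_T.$$
Thus $\Lambda_T$ grows at least like $T^{p(1+\eta)}$. This contradicts $W(T)=T^{p+o(1)}$.

**(c)** For every nondecreasing sequence $\mathbf u$, inequality (3) gives
$$\mathbb EV_N(\mathbf u)=\sum_t\mathbb P(N=t)\big[G(u_t)+h_tw(u_t)\big]\ge\mathbb EW(h_N)=\mathbb EV_N(\mathbf h).$$
Lemma 4 and $W(T)\le V_T(\mathbf h)$ give $V_T(\mathbf s)\le(1+\sqrt a+1/M)\,V_T(\mathbf h)$.

Given a policy $\pi$, take $\mathbf u$ to be its schedule from Theorem 2, and apply Theorem 1 to both $\mathbf s$ and $\mathbf u$. The horizons below the thresholds of those theorems contribute only a constant, independent of $\pi$ and of the law of $N$. Taking $a$ small, $M$ large, and the tolerances in Theorems 1 and 2 small proves the claim. ∎
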